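# The Cost of Finding Every Spike: Adaptive Importance Sampling for Mixtures of Products of Beta Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many evaluations are needed to integrate a function that lies within a constant factor of an unknown mixture of products of beta densities. Up to a polynomial in the dimension and in the logarithm of the parameter bounds, the worst case answer is the total volume $V$ of the spikes, in units of the narrowest spike allowed. For $M$ spikes of a common known concentration, $V=M$, however narrow they are and wherever they lie. The upper bound is attained by an unbiased adaptive importance sampler that tempers along the convolution roots of an infinitely divisible law. The sampler need not be told $V$. It can decide from its own output that no important spike remains to be found.

## 1 Introduction

We wish to compute

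$$I=\int_{(0,1)^d} f(x)\,dx \tag{1}$$

from values of a positive function $f$ whose mass lies in narrow spikes. The number and positions of the spikes are unknown. An adaptive method may overlook a spike, and its error estimate will then usually overlook it too.

Owen & Zhou (1999) give an example in which VEGAS returns half of the true value with a standard error of $0.0005$. They propose sampling from a mixture of products of beta densities, refitted at each stage. They caution that very narrow spikes can defeat their method, and that a stopping time chosen from the data can bias it badly. They leave open when the spikes can be found, and how one could know that they have been.

We answer both questions for integrands that the mixture model describes up to a constant factor. Let $p(\cdot\,;\alpha,\beta)$ be the beta density, and suppose that

$$g\le f\le Cg,\qquad g(x)=\sum_{m=1}^M\gamma_m\prod_{j=1}^d p(x_j;\alpha_{mj},\beta_{mj}),\qquad \gamma_m>0. \tag{2}$$

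Call $u_{mj}=\alpha_{mj}+\beta_{mj}$ a concentration. We are given only $C\geq1$ and bounds

$$\alpha_{mj},\beta_{mj}\ge a,\qquad 1<u_{mj}\le U_j\le U, \tag{3}$$

where $0<a\le 1/2$. Owen & Zhou place bounds of this kind on their fitted mixtures. A beta density with a given mean has width of order $u^{-1/2}$, so we define the volume of the spikes to be

$$V=\sum_{m=1}^M v_m,\qquad v_m=\prod_{j=1}^d\Big(\frac{U_j-1}{u_{mj}-1}\Big)^{1/2}. \tag{4}$$

We prove three things.

1. There is an unbiased estimate of $I$ with mean relative error $\epsilon$ that uses $O(C^3Vd^4\log^6(dU/a)\,\epsilon^{-2})$ evaluations.
2. There is a stopping rule that does not know $M$ or $V$, is rarely wrong, and has a cost nearly linear in $V$.
3. When $C=2$ and the concentrations are large, every method needs a constant multiple of $V$ evaluations in the worst case.

Narrowness itself thus costs only a power of $\log U$, although a spike may occupy a fraction of order $U^{-d/2}$ of the cube. What is expensive is the possibility of a narrow spike lying under a wide one.

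Section 2 reviews earlier work. Section 3 introduces a form of tempering that preserves the weights of the spikes. Section 4 gives the sampler, its error bound and the stopping rule, for a general infinitely divisible exponential family. Section 5 specializes to beta mixtures and proves the lower bound. Section 6 has examples, and Section 7 discusses limitations. Three lemmas are proved in the Appendix.

## 2 Literature survey

### 2.1 Guarantees for multiple spikes

VEGAS (Lepage 1978) and the method of Owen & Zhou (1999) come with no guarantee of finding the spikes. Delyon & Portier (2018) prove asymptotic optimality of adaptive importance sampling, but this does not bound the time before a spike is first seen. Chatterjee & Diaconis (2018) explain why the sample variance is a poor guide to convergence.

The closest result is that of Ge, Lee & Risteski (2018). Their target is within a constant factor of a mixture of translates of one smooth, strongly log-concave density. They show that simulated tempering samples from it in time polynomial in $d$, the spread of the centers and the reciprocal of the least weight. They also give an exponential lower bound for perturbations of two normal components with different variances. Our lower bound follows their plan of hiding a narrow component under a wide one, and finds the sharp dependence on the widths and on $M$. Rudzis (2026) proves polynomial relaxation of parallel tempering for two isotropic normal components of comparable height.

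For general targets with smooth logarithm, the bounds of He & Zhang (2025) and Vacher, Chehab & Korba (2025) are exponential in $d$. Tawn, Roberts & Rosenthal (2020) and Lee & Santana-Gijzen (2025) correct the weights of tempered modes, but need to know where the modes are.

Beta spikes of equal concentration are not translates of one another. Ordinary tempering can shrink their weights exponentially in $d$ (Section 6.1), which is the obstruction identified by Woodard, Schmidler & Huber (2009). We know of no earlier bound for (2) that is polynomial in $d$, even when $M=2$ and the concentrations are equal.

### 2.2 Ideas used here

Convolution roots of exponential families are the dispersion models of Jørgensen (1987). The logit of a beta variable is known to be infinitely divisible (Barndorff-Nielsen, Kent & Sørensen 1982). Building a sample from small increments that gradually reveal a hidden parameter is the idea of stochastic localization (Eldan 2013, Montanari 2023). That rough values of partial integrals can be enough for accurate counting goes back to Sinclair & Jerrum (1989).

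Our sampler is an auxiliary particle filter (Pitt & Shephard 1999), and its unbiasedness is standard (Del Moral 2004). Its increments follow a normalized maximum likelihood rule (Shtarkov 1987, Rissanen & Roos 2007). The new step is to bound each partial integral by a power of a single value of $f$, losing only the volume factor.

## 3 Tempering by convolution roots

### 3.1 Infinitely divisible families

For $j=1,\dots,d$ let $\Theta_j=[\theta_j^-,\theta_j^+]$ have positive length. Suppose that there are measures $\nu_{jt}$ on $\mathbb R$, for $t>0$, with

$$\int e^{\theta z}\,\nu_{jt}(dz)=e^{tA_j(\theta)}<\infty \tag{5}$$

for $\theta$ in a neighborhood of $\Theta_j$. This says that the exponential family generated by $\nu_{j1}$ is infinitely divisible. The probability measure $e^{\theta z-tA_j(\theta)}\nu_{jt}(dz)$ has mean $tA_j'(\theta)$ and variance $tA_j''(\theta)$.

Put $\Theta=\prod_j\Theta_j$, $A(\theta)=\sum_jA_j(\theta_j)$ and $\nu_t=\bigotimes_j\nu_{jt}$, and let $\nu_0$ be the unit mass at $0$. By uniqueness of Laplace transforms, $\nu_s*\nu_t=\nu_{s+t}$. Fix $D\ge e^2$ such that

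$$D\ge(\theta_j^+-\theta_j^-)\big(A_j'(\theta_j^+)-A_j'(\theta_j^-)\big)\quad\text{for all } j,$$

and set $\Lambda=d\log D$.

For a positive function $F$ on $\mathbb R^d$ and $t>0$, define

$$F^{[t]}(z)=F(z/t)^t,\qquad J_t(F)=\int F^{[t]}\,d\nu_t,$$

with $J_0(F)=1$. In Sections 3 and 4 the goal is to compute $I=J_1(F)<\infty$.

A single spike $F(y)=e^{\theta\cdot y-A(\theta)}$ has $J_t(F)=1$ for every $t$ and $\theta$, by (5). So tempering against the moving measure $\nu_t$ treats all spikes alike, whatever their positions and shapes. No other reference measure has this property, again by uniqueness of Laplace transforms.

### 3.2 The class of integrands

Let $\mathcal G$ consist of the positive functions $G$ for which $\log G$ is convex and has a subgradient in $\Theta$ at every point. We assume that

$$G\le F\le CG\quad\text{for some } G\in\mathcal G. \tag{6}$$

We say that $F$ has volume at most $S$, where $S\ge1$, if

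$$J_t(F)\le C\,S^{1-t}I^t\qquad\text{for } 0<t\le1. \tag{7}$$

Define the envelope $H(y)=\max_{\theta\in\Theta}e^{\theta\cdot y-A(\theta)}$. It is a known product of functions of one variable.

**Lemma 1** *If $G\in\mathcal G$ and $s,t>0$, then $G^{[s+t]}(z+z')\le G^{[s]}(z)G^{[t]}(z')$. Also $G\le J_1(G)H$.*

**Proof:** The first claim is the convexity of $\log G$. For the second, let $\theta\in\Theta$ be a subgradient of $\log G$ at $y$. Integrating $G(y')\ge G(y)e^{\theta\cdot(y'-y)}$ against $\nu_1(dy')$ gives $J_1(G)\ge G(y)e^{A(\theta)-\theta\cdot y}\ge G(y)/H(y)$. $\square$

**Lemma 2** *Let $0<t\le1$.*

*(i) $J_t(H)\le e^{\Lambda/2}$. If $t\le 1/(d^2D)$, then $J_t(H)\le e^{1/2}$.*

*(ii) If $s=t/\Lambda$ and $0\le\delta\le t/\Lambda^2$, then for all $y$,*

$$\int H^{[s+\delta]}(sy+\Delta)\,\nu_\delta(d\Delta)\le e\,H(y)^s.$$

**Proof:** See the Appendix. $\square$

## 4 Adaptive importance sampling

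### 4.1 Iteration

Set $t_0=0$ and $t_k=(1+\Lambda^{-2})^{k-K}$ for $1\le k\le K$, where $K$ is the least integer for which $t_1\le1/(d^2D)$. Then $K=O(d^2\log^3(dD))$. Write $\delta_k=t_{k+1}-t_k$ and $s_k=t_k/\Lambda$. We have $\delta_k=t_k/\Lambda^2$ for $k\ge1$, and $\delta_k\le\Lambda^{-2}$ for all $k\geq0$. Define $R_0(0,\Delta)=H^{[t_1]}(\Delta)$ and

$$R_k(z,\Delta)=F(z/t_k)^{t_k-s_k}\,H^{[s_k+\delta_k]}(z/\Lambda+\Delta),\qquad k\ge1. \tag{8}$$

> **Given:** $F$ and a sample size $n$. Start with one point $Z_{01}=0$, of weight $w_{01}=1$.
>
> **for** $0\le k<K$ **do**
>
> 1. Set $T_k=\sum_i w_{ki}\int R_k(Z_{ki},\Delta)\,\nu_{\delta_k}(d\Delta)$.
> 2. Independently for $l=1,\dots,n$, draw a pair $(i,\Delta)$ from the distribution $w_{ki}R_k(Z_{ki},\Delta)\,\nu_{\delta_k}(d\Delta)/T_k$. Set $Z_{k+1,l}=Z_{ki}+\Delta$ and $w_{k+1,l}=T_k/(nR_k(Z_{ki},\Delta))$.
> 3. Evaluate $F(Z_{k+1,l}/t_{k+1})$ for each $l$, and set $\hat J_{k+1}=\sum_l w_{k+1,l}F^{[t_{k+1}]}(Z_{k+1,l})$.
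>
> **end for**
>
> **Deliver:** $\hat I=\hat J_K$, along with $\hat J_1,\dots,\hat J_{K-1}$.

**Algorithm 1:** Each stage samples from a mixture of product distributions built from the preceding stage. In all, $F$ is evaluated $nK$ times.

Multiplying $F$ by a constant changes neither the points nor the weights. We may therefore take $I=1$ in the proofs.

### 4.2 Error of the estimates

Let $\mathcal Z_k$ denote the data through stage $k$. For any $\phi\ge0$, step 2 gives

$$E\Big(\sum_l w_{k+1,l}\,\phi(Z_{k+1,l})\,\Big|\,\mathcal Z_k\Big)=\sum_i w_{ki}\int\phi(Z_{ki}+\Delta)\,\nu_{\delta_k}(d\Delta). \tag{9}$$

By induction $E\sum_iw_{ki}\phi(Z_{ki})=\int\phi\,d\nu_{t_k}$. In particular $E(\hat J_k)=J_{t_k}(F)$.

The next lemma bounds the error at one stage in terms of the tempered integrals at earlier stages. That order of dependence is what will make a stopping rule possible.

**Lemma 3** *Assume (6) and $I=1$. Let $S\ge1$, $Q\ge C$ and $1\le m\le K$. If $J_{t_k}(F)\le QS^{1-t_k}$ for $1\le k<m$, then*

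$$E|\hat J_m-J_{t_m}(F)|\le\Big(\frac{300\,CQ^2KS^{2-t_m}J_{t_m}(F)}{n}\Big)^{1/2}.$$

**Proof:** Because $J_1(G)\le1$, Lemma 1 gives $G\le H$ and $F\le CH$.

*One step.* For $k\ge1$ and $0\le\delta\le\delta_k$, let $R_{k,\delta}$ be (8) with $\delta$ in place of $\delta_k$. Split $z+\Delta$ into $z-z/\Lambda$ and $z/\Lambda+\Delta$, and split the time into $t_k-s_k$ and $s_k+\delta$. Lemma 1, with $G\le F$ and $G\le H$, gives

$$G^{[t_k+\delta]}(z+\Delta)\le R_{k,\delta}(z,\Delta). \tag{10}$$

For $k=0$ we have $G^{[t_1]}(\Delta)\le R_0(0,\Delta)$ directly. By Lemma 2(ii) with $y=z/t_k$, Hölder's inequality and Lemma 2(i),

$$\iint R_{k,\delta}\,d\nu_\delta\,d\nu_{t_k}\le e\,J_{t_k}(F)^{1-1/\Lambda}J_{t_k}(H)^{1/\Lambda}\le e^{3/2}J_{t_k}(F)^{1-1/\Lambda}. \tag{11}$$

The left side is at least $J_{t_k+\delta}(G)$, and for $\delta=\delta_k$ it equals $E(T_k)$. So for $0\le k<m$,

$$E(T_k)\le e^{3/2}QS^{1-t_k},\qquad J_\tau(G)\le e^{3/2}QS^{1-t_k}\quad\text{for } t_k\le\tau\le t_{k+1}. \tag{12}$$

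The case $k=0$ holds because both quantities are then at most $e^{1/2}$, by Lemma 2(i).

*A product bound.* For $k<m$ put $c_k=J_{t_m-t_{k+1}}(G)$. We claim that

$$c_kE(T_k)\le e^5Q^2S^{2-t_m}. \tag{13}$$

Choose $i<m$ with $t_i\le t_m-t_{k+1}\le t_{i+1}$. Then $t_i+t_k\ge t_m-2\Lambda^{-2}$, and (12) gives $c_kE(T_k)\le e^3Q^2S^{2-t_m+2/\Lambda^2}$. This proves (13) when $S\le e^{\Lambda^2}$. For larger $S$, use $c_k\le e^{\Lambda/2}$ and $E(T_k)\le e^{3/2}Ce^{\Lambda/2}$, which follow from Lemma 2(i) and (11). Their product is at most $e^{3/2}CS$, and (13) holds again.

*A martingale.* For $0\le k\le m$ let

$$\Phi_k(z)=\int F^{[t_m]}(z+z')\,\nu_{t_m-t_k}(dz'),\qquad L_k=\sum_iw_{ki}\Phi_k(Z_{ki}).$$

By (9), $L_k$ is a positive martingale from $L_0=J_{t_m}(F)$ to $L_m=\hat J_m$. From $F\le CG$, Lemma 1 and (10),

$$\Phi_{k+1}(z+\Delta)\le Cc_k\,G^{[t_{k+1}]}(z+\Delta)\le Cc_k\,R_k(z,\Delta).$$

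Given $\mathcal Z_k$, the variable $L_{k+1}$ is therefore an average of $n$ independent terms, each with mean $L_k$ and values in $[0,Cc_kT_k]$. Its conditional variance is at most $Cc_kT_kL_k/n$. The inequality $x\log(x/b)\le(x-b)+(x-b)^2/b$ now yields

$$E(L_{k+1}\log L_{k+1}\mid\mathcal Z_k)\le L_k\log L_k+Cc_kT_k/n.$$

Summing and using (13), we get $E\big(L_m\log(L_m/L_0)\big)\le e^5CQ^2KS^{2-t_m}/n$. Pinsker's inequality states that $E|W-1|\le(2E(W\log W))^{1/2}$ for $W\ge0$ with mean $1$. Apply it to $W=L_m/L_0$, and note that $2e^5<300$. $\square$

**Theorem 1** *Algorithm 1 has $E(\hat I)=I$. If (6) and (7) hold, then*

$$E|\hat I-I|\le I\,(300\,C^3KS/n)^{1/2}.$$

**Proof:** Unbiasedness follows from (9). For the bound, take $m=K$ and $Q=C$ in Lemma 3. $\square$

### 4.3 Sample dependent stopping

Theorem 1 helps only if we know how large to take $n$. The intermediate estimates supply that information. Fix $0<\epsilon,\eta\le1/2$ and a trial volume $S\ge1$. Say that a run *passes* if

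$$\hat J_k\le(2CK/\eta)\,S^{1-t_k}\hat I^{\,t_k}\qquad\text{for } k=1,\dots,K. \tag{14}$$

**Theorem 2** *Assume (6), and let $n\ge4800\,C^3K^3S\epsilon^{-2}\eta^{-6}$.*

*(a) Whether or not (7) holds, the probability that the run passes while $|\hat I-I|>\epsilon I$ is at most $2\eta$.*

*(b) If (7) holds, the run passes with probability at least $1-2\eta$.*

**Proof:** Take $I=1$ and $Q=4CK/\eta^2$. Let $m$ be the first index with $J_{t_m}(F)>QS^{1-t_m}$, or $m=K$ if there is none. Such an index cannot be $K$, because $J_1(F)=1$. In either case $J_{t_m}(F)\ge S^{1-t_m}$, and Lemma 3 gives

$$E|\hat J_m/J_{t_m}(F)-1|\le(300\,CQ^2KS/n)^{1/2}\le\epsilon\eta.$$

So with probability at least $1-\eta$, the relative error of $\hat J_m$ is at most $\epsilon$. If $m=K$, this proves (a).

If $m<K$, then on the same event $\hat J_m>(2CK/\eta^2)S^{1-t_m}$. The run can then pass only if $\hat I^{\,t_m}>1/\eta$, which forces $\hat I>1/\eta$. This has probability at most $\eta$ by Markov's inequality. So the run passes with probability at most $2\eta$, and (a) follows.

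Under (7) we have $m=K$, so $\hat I\ge1/2$ with probability at least $1-\eta$. For each $k$, Markov's inequality gives $P(\hat J_k>(CK/\eta)S^{1-t_k})\le\eta/K$. If none of these failures occurs then (14) holds, which proves (b). $\square$

The *doubling rule* makes independent runs $i=0,1,\dots$, with $S=2^i$ and with $\eta_i=\eta/(4(i+1)^2)$ in place of $\eta$. Each run uses the least $n$ allowed by Theorem 2, and the rule reports the first run that passes.

Since $\sum_i2\eta_i<\eta$, the probability of reporting a relative error above $\epsilon$ is less than $\eta$. If $F$ has volume at most $S_0$, then with probability at least $1-\eta$ the rule stops by run $\lceil\log_2S_0\rceil$. By then it has used

$$O\big(C^3K^4S_0\log^{12}(2S_0)\,\epsilon^{-2}\eta^{-6}\big) \tag{15}$$

evaluations. A fresh run with the selected $n$ gives an exactly unbiased estimate, if one is wanted.

## 5 Mixtures of products of betas

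### 5.1 The beta family

Put $x_j=e^{y_j}/(1+e^{y_j})$, and let $\mathrm B$ be the beta function. Take

$$\nu_{j1}(dy)=(1+e^y)^{-U_j}dy,\qquad A_j(\theta)=\log\mathrm B(\theta,U_j-\theta),\qquad \Theta_j=[a,U_j-a].$$

The integral (1) is $J_1(F)$ for $F(y)=f(x)\prod_jx_j(1-x_j)^{1-U_j}$.

We must construct the roots $\nu_{jt}$. Gauss's integral for the digamma function $\psi$ is

$$\psi(z)=\int_0^\infty\Big(\frac{e^{-v}}v-\frac{e^{-zv}}{1-e^{-v}}\Big)dv,\qquad z>0. \tag{16}$$

Integrating it gives, for $s>-\alpha$,

$$\log\frac{\Gamma(\alpha+s)}{\Gamma(\alpha)}=s\psi(\alpha)+\int_0^\infty(e^{-sv}-1+sv)\frac{e^{-\alpha v}}{v(1-e^{-v})}\,dv.$$

This is a Lévy–Khintchine exponent. So for each $t>0$ there is a random variable $Y_\alpha$ with

$$E(e^{sY_\alpha})=\big(\Gamma(\alpha+s)/\Gamma(\alpha)\big)^t,\qquad s>-\alpha. \tag{17}$$

Let $Y'$ denote independent variables of the same kind. For any $0<\alpha<U_j$, the measure

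$$\nu_{jt}(dz)=\mathrm B(\alpha,U_j-\alpha)^t\,e^{-\alpha z}\,P(Y_\alpha-Y'_{U_j-\alpha}\in dz) \tag{18}$$

satisfies (5) for $0<\theta<U_j$. It therefore does not depend on $\alpha$.

Since $\psi'(z)\le1/z+1/z^2$, we have

$$A_j'(U_j-a)-A_j'(a)=2\big(\psi(U_j-a)-\psi(a)\big)\le2\big(\log(U/a)+1/a\big).$$

We may thus take $D=4U^2/a$.

### 5.2 Upper bound

In one dimension, the density $p(\cdot\,;\alpha,\beta)$ with $\alpha+\beta=u\le U$ corresponds to

$$G_{\alpha\beta}(y)=e^{\alpha y}(1+e^y)^{U-u}/\mathrm B(\alpha,\beta).$$

The following bound carries no constant factor. This matters because it will be raised to the power $d$.

**Lemma 4** *Let $d=1$, $U_1=U$ and $1<u\le U$. For $0<t\le1$,*

$$J_t(G_{\alpha\beta})\le\Big(\frac{U-1}{u-1}\Big)^{(1-t)/2}.$$

**Proof:** See the Appendix. $\square$

**Theorem 3** *Let $f$ satisfy (2) and (3). Algorithm 1 has $K=O(d^2\log^3(dU/a))$ stages, it is unbiased, and*

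$$E|\hat I-I|\le I\,(300\,C^3KV/n)^{1/2}.$$

*Thus $O(C^3Vd^4\log^6(dU/a)\,\epsilon^{-2})$ evaluations give a mean relative error of at most $\epsilon$.*

*The doubling rule needs no knowledge of $M$ or $V$. With probability at least $1-2\eta$ it reports a relative error of at most $\epsilon$, within the cost (15) for $S_0=V$.*

**Proof:** The derivative of $\log G_{\alpha\beta}$ is $\alpha+(U-u)x$. It is nondecreasing and lies in $[\alpha,U-\beta]$. So the product $G_m$ corresponding to component $m$ belongs to $\mathcal G$.

Let $G=\sum_m\gamma_mG_m$. A sum of log-convex functions is log-convex, and $\nabla\log G$ is a convex combination of the $\nabla\log G_m$. Hence $G\in\mathcal G$ and (6) holds. By subadditivity of $z\mapsto z^t$, Lemma 4 and Hölder's inequality,

$$J_t(F)\le C\sum_m\gamma_m^tv_m^{1-t}\le C\Big(\sum_m\gamma_m\Big)^tV^{1-t}\le CI^tV^{1-t}.$$

This is (7) with $S=V$. Now apply Theorems 1 and 2. $\square$

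### 5.3 Lower bound

A tempered wide spike is an average of tempered narrow ones, up to a volume factor. This lets a narrow spike hide.

**Lemma 5** *Let $0<t\le1/2$, $\alpha+\beta=u\le U$, $\alpha,\beta\ge u/4$ and $tu\ge8$. There is a random pair $\alpha'\ge\alpha$, $\beta'\ge\beta$ with $\alpha'+\beta'\le U$ such that, for all $x\in(0,1)$,*

$$E\big(p(x;\alpha',\beta')^t\big)\le e^{2/(tu)}(U/u)^{t-1/2}\,p(x;\alpha,\beta)^t.$$

**Proof:** See the Appendix. $\square$

**Theorem 4** *Let $M\ge2$, $u_j\le U_j$ and $v=\prod_j(U_j/u_j)^{1/2}$. Suppose that $u_j\ge8(d+M^2)\log(4Mv)$ for all $j$. Let $\mathcal F$ be the class of integrands satisfying (2) with $C=2$, at most $M$ components, $\alpha_{mj},\beta_{mj}\ge1$ and $u_j\le u_{mj}\le U_j$.*

*Consider any randomized adaptive method with $P(|\hat I-I|\le I/2)\ge2/3$ for every $f\in\mathcal F$. Its expected number of evaluations is at least $Mv/228$ for some $f\in\mathcal F$.*

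Every member of $\mathcal F$ has $V\le Mv\prod_j(u_j/(u_j-1))^{1/2}\le2Mv$. So Theorems 3 and 4 agree on this class, up to a factor $O(d^4\log^6(dU))$.

**Proof:** Put $t=1/\log(4Mv)$, so that $t<1/2$ and $tu_j\ge8(d+M^2)$. For $m=1,\dots,M-1$, let $p_m$ be the product of beta densities with concentrations $u_j$ and with

$$\alpha_{m1}=\frac{u_1}4+\frac{mu_1}{2M},\qquad \alpha_{mj}=\frac{u_j}2\quad\text{for } j>1.$$

Let $f_0$ be the average of the $p_m$.

The second derivative of $t\log p(x;\alpha,u-\alpha)$ in $\alpha$ is $-t(\psi'(\alpha)+\psi'(u-\alpha))\le-4t/u$. So for each $x$, the sequence $t\log p_m(x)$ has second differences at most $-tu_1/M^2\le-8$. It follows that

$$\sum_mp_m(x)^t\le\Big(1+2\sum_{i\ge1}e^{-4i(i-1)}\Big)\max_mp_m(x)^t\le4(M-1)^tf_0(x)^t.$$

Construct a random spike $q$ by choosing $m$ uniformly, and then applying Lemma 5 independently to each factor of $p_m$. Then

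$$E(q(x)^t)\le\frac{e^{1/4}v^{2t-1}}{M-1}\sum_mp_m(x)^t\le4e^{1/4}v^{2t-1}(M-1)^{t-1}f_0(x)^t.$$

Since $(4Mv^2)^t\le e^2$, Markov's inequality gives, for every $x$,

$$P\big(4q(x)\ge f_0(x)\big)\le\frac{4e^{9/4}}{(M-1)v}\le\frac{76}{Mv}. \tag{19}$$

Let $f_q=\max(f_0,4q)$. It belongs to $\mathcal F$, with $g=(f_0+4q)/2$. Its integral is at least $4$, while that of $f_0$ is $1$.

Run the method on $f_0$ and on $f_q$ with the same random numbers. The first answer is at most $3/2$ with probability at least $2/3$, and the second is at least $2$ with probability at least $2/3$. So the runs differ with probability at least $1/3$.

They can differ only if $4q\ge f_0$ at one of the $N$ points evaluated in the run on $f_0$. That run is independent of $q$, so (19) gives $76E(N)/(Mv)\ge1/3$. $\square$

## 6 Examples

### 6.1 Two beta spikes

Take one product of $p(\cdot\,;1,U-1)$ factors and one product of $p(\cdot\,;U/2,U/2)$ factors, with equal weights. Here $V=2$, so the cost in Theorem 3 is polynomial in $d$ and $\log U$.

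Ordinary tempering samples from $f^t\,dx$. As $U\to\infty$, the square roots of the two factors have integrals asymptotic to $2U^{-1/2}$ and $(2\pi/U)^{1/4}$. At $t=1/2$ the first spike therefore holds a share of only about $(c/U)^{d/4}$, for a constant $c$. Under $\nu_t$, the two tempered spikes have equal mass at every $t$.

### 6.2 Normal spikes

For the normal family, $\nu_t=N(0,t\,\mathrm{Id})$. With $\varphi$ the standard normal density and $F=f/\varphi$, we find $J_t(F)=\int f^t/\int\varphi^t$. So in this case the construction reduces to ordinary tempering, and no change of reference measure is needed.

### 6.3 A family that is not infinitely divisible

The result does not extend to all mixtures of products from one exponential family. Let $\nu_1$ be the uniform distribution on $[-1,1]^d$, and allow evaluations only in that cube. For $z\in\{-1,1\}^d$, the function $q_z(y)=e^{z\cdot y}/(\sinh1)^d$ is a log-concave product density with respect to $\nu_1$.

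Both $F_0=1$ and $F_z=\max(1,4q_z)$ are within a factor of $2$ of a mixture of at most two members of this family. For uniformly random $z$ and fixed $y$, we have $E(e^{\lambda z\cdot y})\le e^{\lambda^2d/2}$. Taking $\lambda=0.16$ and using $\log\sinh1>0.161$ gives

$$P(4q_z(y)\ge1)\le1.25\,e^{-d/80}.$$

The last step in the proof of Theorem 4 then shows that $e^{d/80}/4$ evaluations are needed.

## 7 Discussion

For the model (2), the worst case cost of integration is governed by the volume (4). The locations and weights of the spikes play no part in the bound. Given a limit on how sharp a spike can be, the sample can also show that nothing important has been missed. The reason is that a region able to conceal a spike inflates a tempered integral, and the first inflated integral can still be estimated accurately.

The results have several limitations.

- We count evaluations of $f$. Each stage also needs $O(nd)$ one dimensional integrals and draws involving the known measures $\nu_{jt}$, and we treat these as exact.
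- The polynomial factors are large, and we report no numerical experiments.
- The early stages evaluate $f$ far out in its tails, so (2) must hold there too.
- The bounds $U_j$ must be supplied, and generous ones are costly. Theorem 4 shows that this is unavoidable, even on an integrand such as $f_0$ that has no narrow spike.
- The lower bound is a worst case statement for large concentrations. We do not claim that $V$ evaluations are needed for each individual mixture.

## Appendix: Proofs of Lemmas 2, 4 and 5

**Proof of Lemma 2:** Both integrals factor over coordinates, so consider one coordinate and drop $j$. The case $\delta=0$ of (ii) is trivial. Let $\hat\theta$ maximize $\theta y-A(\theta)$ over $\Theta$, and put

$$\ell(\theta)=\log H(y)-\theta y+A(\theta)\ge0,\qquad h(\theta,\Delta)=e^{\theta\Delta-\delta A(\theta)-s\ell(\theta)}.$$

Then $H^{[s+\delta]}(sy+\Delta)=H(y)^s\max_\theta h(\theta,\Delta)$, and

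$$\max_\theta h\le h(\hat\theta,\Delta)+\int_{\hat\theta}^{\theta^+}(\partial_\theta h)_+\,d\theta+\int_{\theta^-}^{\hat\theta}(-\partial_\theta h)_+\,d\theta. \tag{20}$$

The first term has $\nu_\delta$-integral $1$.

For $\theta>\hat\theta$, set $\mu(\theta)=A'(\theta)-A'(\hat\theta)$. Because $\hat\theta<\theta^+$ is a maximizer, $A'(\hat\theta)\ge y$, and so $\ell'(\theta)\ge\mu(\theta)\ge0$. Under $e^{\theta\Delta-\delta A(\theta)}\nu_\delta(d\Delta)$, the variable $\xi=\Delta-\delta A'(\theta)$ has mean $0$ and variance $\delta\mu'(\theta)$. Using $E(\xi_+)=E|\xi|/2$ and $(\xi-b)_+\le\xi^2/(4b)$, we get

$$\int(\partial_\theta h)_+\,d\nu_\delta\le E(\xi-s\mu)_+\le\min\Big(\frac{\sqrt{\delta\mu'}}2,\ \frac{\delta\mu'}{4s\mu}\Big). \tag{21}$$

Let $w=\theta^+-\theta^-$. On the interval where $\mu\le1/w$, the first bound integrates to at most $\sqrt\delta/2$, by Cauchy–Schwarz. On the rest, $1/w<\mu\le D/w$, and the second bound integrates to at most $\delta\log D/(4s)$. The last term of (20) is handled symmetrically. Hence

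$$\int\max_\theta h\,d\nu_\delta\le1+\sqrt\delta+\frac{\delta\log D}{2s}\le1+\frac{1+\frac12\log D}{\Lambda}\le1+\frac1d.$$

Multiplying over coordinates proves (ii).

For (i), use (20) and the first bound in (21), with $s=0$, $\delta=t$ and $\theta^-$ in place of $\hat\theta$. Each coordinate contributes at most $1+\frac12\sqrt t\int_\Theta\sqrt{A''}\le1+\frac12\sqrt{tD}$. This is at most $\sqrt D$ when $t\le1$, and at most $1+1/(2d)$ when $t\le1/(d^2D)$. $\square$

**Proof of Lemma 4:** Put $r=t(U-u)$. By (18),

$$J_t(G_{\alpha\beta})=\Big(\frac{\mathrm B(\alpha,U-\alpha)}{\mathrm B(\alpha,\beta)}\Big)^tE\Big[\big(1+e^{(Y_\alpha-Y'_{U-\alpha})/t}\big)^r\Big].$$

By (17), the law of $Y'_{U-\alpha}$ has density $e^{(U-u)y}(\Gamma(\beta)/\Gamma(U-\alpha))^t$ with respect to that of $Y'_\beta$. With the independent variables $\xi=te^{Y_\alpha/t}$ and $\xi'=te^{Y'_\beta/t}$, we obtain

$$J_t(G_{\alpha\beta})=t^{-r}\big(\Gamma(u)/\Gamma(U)\big)^tE\big[(\xi+\xi')^r\big]. \tag{22}$$

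We next dominate $\xi$ by a gamma variable $W$ of shape $\alpha^*=t\alpha+(1-t)/2$ and unit scale. For $s\ge0$,

$$\log\frac{E(W^s)}{E(\xi^s)}=\int_0^s\big[\psi(\alpha^*+x)-\psi(\alpha+x/t)-\log t\big]dx.$$

By (16) and the identity $\log t=\int_0^\infty(e^{-v}-e^{-tv})\,dv/v$, the bracket equals $\int_0^\infty e^{-(t\alpha+x)v}\kappa(v)\,dv$, where

$$\kappa(v)=\frac{t}{1-e^{-tv}}-\frac{e^{-(1-t)v/2}}{1-e^{-v}}=\frac{e^{tv/2}}2\Big(\frac t{\sinh(tv/2)}-\frac1{\sinh(v/2)}\Big).$$

The function $\kappa$ is bounded, and it is nonnegative because $\sinh$ is convex on $[0,\infty)$. Thus

$$E(\xi^s)=E(W^s)\exp\Big(-\int_0^\infty(1-e^{-sv})\,e^{-t\alpha v}\kappa(v)\,\frac{dv}v\Big).$$

The last factor is the Laplace transform of an infinitely divisible variable $X\ge0$. So $\xi$ has the law of $We^{-X}$ with independent factors, and it is stochastically smaller than $W$.

The same argument applies to $\xi'$. Hence $\xi+\xi'$ is stochastically smaller than a gamma variable of shape $1+t(u-1)$, and

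$$E\big[(\xi+\xi')^r\big]\le\frac{\Gamma(1+t(U-1))}{\Gamma(1+t(u-1))}.$$

Substituting in (22),

$$\log J_t(G_{\alpha\beta})\le t\int_{u-1}^{U-1}\big[\psi(1+tz)-\log t-\psi(1+z)\big]dz.$$

Binet's formula states that

$$\psi(1+z)-\log z-\frac1{2z}=-\int_0^\infty\Big(\frac12-\frac1v+\frac1{e^v-1}\Big)e^{-zv}dv.$$

The integrand is positive, so the left side increases with $z$. Comparing its values at $tz$ and $z$ shows that the bracket above is at most $(1-t)/(2tz)$. Integrating in $z$ finishes the proof. $\square$

**Proof of Lemma 5:** Let $r=\lfloor t(U-u)\rfloor$. For $0\le k\le r$, put

$$\alpha_k=\alpha+k/t,\qquad\beta_k=\beta+(r-k)/t,\qquad\rho_k=\big(\mathrm B(\alpha_k,\beta_k)/\mathrm B(\alpha,\beta)\big)^t,$$

and let $\rho=\sum_k\binom rk\rho_k$. Choose $(\alpha',\beta')=(\alpha_k,\beta_k)$ with probability $\binom rk\rho_k/\rho$. Since

$$\rho_k\,p(x;\alpha_k,\beta_k)^t=x^k(1-x)^{r-k}\,p(x;\alpha,\beta)^t,$$

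the binomial theorem gives $E(p(x;\alpha',\beta')^t)=p(x;\alpha,\beta)^t/\rho$. It remains to bound $\rho$ from below.

We have

$$\log\rho_k=\int_0^k\psi(\alpha+z/t)\,dz+\int_0^{r-k}\psi(\beta+z/t)\,dz-\int_0^r\psi(u+z/t)\,dz.$$

We use the standard bounds $\log(z-\frac12)\le\psi(z)\le\log z$ for $z>\frac12$. Write $(z)_k=z(z+1)\cdots(z+k-1)$, and let $c=t(\alpha-\frac12)$ and $c'=t(\beta-\frac12)$. Both are at least $7tu/32>1$. The error bound for the midpoint rule gives

$$\int_0^k\log(c+z)\,dz\ge\log(c+\tfrac12)_k-\frac1{24}\sum_{i\ge0}(c+i)^{-2}\ge\log(c+\tfrac12)_k-\frac1{2tu},$$

and likewise for $c'$. By concavity, $\int_0^r\log(tu+z)\,dz\le\log(tu+\frac12)_r$. The terms in $\log t$ cancel, leaving

$$\rho_k\ge e^{-1/(tu)}\,\frac{(c+\frac12)_k\,(c'+\frac12)_{r-k}}{(tu+\frac12)_r}.$$

Vandermonde's identity, followed by $1+bz\ge(1+z)^b$ for $b=\frac12-t$, gives

$$e^{1/(tu)}\rho\ge\frac{(tu+1-t)_r}{(tu+\frac12)_r}=\prod_{i=0}^{r-1}\Big(1+\frac{\frac12-t}{tu+\frac12+i}\Big)\ge\Big(\frac{tu+\frac12+r}{tu+\frac12}\Big)^{1/2-t}.$$

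The last ratio is at least $(tU-\frac12)/(tu+\frac12)\ge e^{-2/(tu)}U/u$. Therefore $\rho\ge e^{-2/(tu)}(U/u)^{1/2-t}$. $\square$
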